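\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Approximate Controllability of Hyperbolic Hemivariational Inequalities]
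{Approximate Controllability of Hyperbolic Hemivariational Inequalities with Isotropic Lipschitz Nonlinearities in Euclidean Domains without the Geometric Control Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the wave equation on a bounded domain $\Omega\subset\R^n$, $n\ge2$, with Dirichlet conditions and a control supported in an arbitrary nonempty open set $\omega$. The equation contains a globally Lipschitz function of $(q,\partial_tq,|\nabla q|)$ alone, a bounded Lipschitz term that may depend on all the variables, and a friction term given by a bounded, relaxed monotone Clarke subdifferential in the velocity. Let $T_*$ be twice the supremum of the distance to $\omega$, measured inside $\Omega$. We prove that the system is approximately controllable in the energy space for every $T>T_*$, and that it is not for $T<T_*$. No geometric control condition and no smallness of the nonlinear terms are required. Finitely many components of the final state can be prescribed exactly, and a convex-valued nonlocal initial condition with closed graph and relatively compact range is allowed. The result appears to be new already for $\partial_t^2q-\Delta q+f(q)=\one_\omega u$ with $f$ globally Lipschitz. The proof uses rigidly rotating solutions, for which the equation becomes elliptic, to carry forces out of the control region.
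\end{abstract}

\keywords{Approximate controllability, hemivariational inequalities, semilinear wave equation, dry friction, Holmgren time}

\maketitle

\section{Introduction}

\subsection{Literature survey}
Hemivariational inequalities describe mechanical laws that are multivalued and need not be monotone, dry friction being the standard example \cite{MOS,Pa}. A basic question about such an evolution problem is whether approximate controllability passes from its linear part to the full system. The usual method inserts a regularized linear control into a fixed point map \cite{Ma}. Jindal, Arora and Mohan \cite{JAM} recently applied it to neutral integro-differential inclusions with nonlocal initial conditions in Banach spaces. They construct solutions whether or not the resolvent family is compact, but their controllability theorems need compactness. For unbounded nonlinearities they also need a bound on the Gramians, Hypothesis (R) of Pinaud and Henr\'iquez \cite{PH}, together with sublinear growth or a small Lipschitz constant.

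Friction in a vibrating body lies outside this framework. The wave group is not compact, and a term that depends on the velocity is not a compact perturbation in the energy space. The linear theory is nevertheless well understood. Exact controllability is governed by the geometric control condition, which asks that every ray meet the control region \cite{BLR,Ra}. Approximate controllability holds from every open set $\omega$ once the time exceeds twice the largest distance to $\omega$. This follows from the Holmgren--John theorem \cite{Jo}; see \cite{LL,Ta} for coefficients that are analytic in time only. We call this threshold the \emph{Holmgren time}.

Global controllability of semilinear waves has been studied mainly when the linear system is exactly controllable. We refer to \cite{Z93} for one dimension, to \cite{DLZ,FYZ,LT,Z90} for control regions of multiplier type, to \cite{JL14} for analytic nonlinearities under the geometric control condition, and to the survey \cite{Z07}. For some geometries with trapped rays, Joly and Laurent \cite{JL20} prove large-time decay of damped semilinear waves.

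For the heat equation, Fabre, Puel and Zuazua \cite{FPZ} proved approximate controllability from any open set with a globally Lipschitz nonlinearity. Their method rests on unique continuation for the linear equation with a bounded potential depending on $(t,x)$. For the wave operator in dimension $n\ge2$, unique continuation across timelike surfaces can fail even for smooth complex potentials, as Alinhac and Baouendi showed \cite{AB}. The method of \cite{FPZ} therefore has no direct counterpart. To our knowledge, approximate controllability of
\begin{equation}\label{basic}
\partial_t^2q-\Delta q+f(q)=\one_\omega u
\end{equation}
from an arbitrary open set has not been established for a general globally Lipschitz $f$. We know of no such result for dry friction either. Both are proved here, in every time larger than the Holmgren time.

\subsection{The model problem}
Let $\Omega\subset\R^n$, $n\ge2$, be bounded, open and connected. No regularity of $\partial\Omega$ is needed. Let $\omega\subset\Omega$ be nonempty and open, and put $I=[0,T]$, $Q=(0,T)\times\Omega$ and $\V=H^1_0(\Omega)\times L^2(\Omega)$. For a real function $q$ on $Q$ we write
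\[
\Box q=\partial_t^2q-\Delta q,\qquad Dq=(q,\partial_tq,\nabla q)\in\R^{n+2},\qquad \bq(t)=(q(t),\partial_tq(t)).
\]
Controls belong to $\cU=L^2((0,T)\times\omega)$ and are extended by zero to $Q$. We look for $q$ with $\bq\in C(I,\V)$ such that
\begin{equation}\label{HVI}
\begin{cases}
\displaystyle\big\langle \Box q+g(Dq)+b(\cdot,Dq)-u,\,v\big\rangle+\int_Qj^0(t,x,\partial_tq;v)\,dx\,dt\ge0\quad\text{for all }v\in C_c^\infty(Q),\\[2mm]
\bq(0)\in\bq_0+h(\bq).
\end{cases}
\end{equation}
Here $j^0$ and $\partial j$ denote Clarke's directional derivative and subdifferential of $j:Q\times\R\to\R$ in the last variable. The hypotheses are as follows.
\begin{itemize}
\item[\textit{(G1)}] The function $g=g(r,s,p)$ is Lipschitz on $\R\times\R\times\R^n$ with constant $\ell$, and depends on $p$ only through $|p|$.
\item[\textit{(G2)}] The function $b:Q\times\R^{n+2}\to\R$ is measurable in $(t,x)$ and $\ell$-Lipschitz in the remaining variables, and $|b|\le M$.
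\item[\textit{(F1)}] The function $j$ is measurable in $(t,x)$ and $M$-Lipschitz in the last variable.
\item[\textit{(F2)}] There is $m\ge0$ such that $(\xi_1-\xi_2)(s_1-s_2)\ge-m|s_1-s_2|^2$ whenever $\xi_i\in\partial j(t,x,s_i)$.
\item[\textit{(H)}] The multimap $h:C(I,\V)\multimap\V$ has nonempty convex values and closed graph, and all its values lie in one compact subset of $\V$.
\end{itemize}
The constants $\ell$, $M$ and $m$ may be arbitrarily large. Condition \textit{(F2)} is the usual relaxed monotonicity condition \cite{MOS}. The choice $h\equiv\{0\}$ gives the Cauchy problem.

Let $d(x)$ be the infimum of the lengths of the polygonal paths in $\Omega$ that join $\omega$ to $x$, and set
\[
T_*=2\sup_{x\in\Omega}d(x).
\]
Under the five hypotheses above, we prove the following.
\begin{enumerate}
\item For every control, problem \eqref{HVI} has a solution, which is unique if $h\equiv\{0\}$ (Theorem \ref{wp} and Corollary \ref{nonlocal}).
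\item If $T>T_*$, problem \eqref{HVI} is approximately controllable in $\V$. In addition, any finite-dimensional projection of the final state can be prescribed exactly (Theorem \ref{main}). For the Cauchy problem, the control can be chosen continuously on compact sets of initial and target states (Theorem \ref{uniform}).
\item If $T<T_*$, problem \eqref{HVI} is not approximately controllable (Theorem \ref{sharp}).
\end{enumerate}
The second statement is the main result. The memory terms of \cite{JAM} are not part of our model.

\subsection{Novelties, difficulties and approaches}
Without the geometric control condition, approximate controls can produce very large states. A nonlinearity of linear growth is then very large too and cannot be treated as an error. We build the large part of the state from approximate solutions of the nonlinear equation itself.
\begin{itemize}
\item[(1)] \emph{Rotating solutions.} For a profile that rotates rigidly at speed less than one, the operator $\Box+g(D\,\cdot)$ is elliptic. Unique continuation does hold for elliptic equations with bounded lower order coefficients. This yields compactly supported profiles that generate, up to a small error, any prescribed force outside a small core (Lemma \ref{elliptic}).
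\item[(2)] \emph{Superposition.} These profiles can be made small outside a set of small measure. Since $|g(Y+Y')-g(Y)-g(Y')|\le2\ell\min\{|Y|,|Y'|\}$ when $g(0)=0$, they hardly interact with a given trajectory, however large they are. Suppose that the core stays in the control region while the rest of the profile swings out and returns. Then the force carried by the profile can be replaced by a control (Lemma \ref{tube}).
\item[(3)] \emph{Propagation.} The forces that can be replaced by controls form a closed linear space. A function orthogonal to this space has zero integral along a family of short helical arcs. A support theorem for these arcs extends the effective control region across any timelike surface (Lemma \ref{local}). This is how the Holmgren time appears.
\end{itemize}
Several ingredients are borrowed. Enlarging the space of controls without changing the closure of the reachable set is the principle of the Agrachev--Sarychev method \cite{AS}. Its version with compact parameters, and the application to exact projections, are as in Shirikyan \cite{Sh}. The duality between elliptic approximation and unique continuation goes back to Lax \cite{Lax} and Malgrange. We pass from linearized equations to the nonlinear one by the path lifting argument of global inversion theorems, which are used for controllability in \cite{LT}. The moment argument in Lemma \ref{local} is modeled on Strichartz's proof \cite{St} of the support theorem for the Radon transform. We are not aware of an earlier use of (1) and (2) for nonlinear wave equations.

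\subsection{Organization of the paper}
Section \ref{sec2} collects the known facts that we use and rewrites \eqref{HVI} as an inclusion. Section \ref{sec3} proves existence, with a regularization estimate that is independent of the control. Section \ref{sec4} contains the controllability results. Examples are given in Section \ref{sec5}, and remaining questions in Section \ref{sec6}.

\section{Preliminaries}\label{sec2}

\subsection{The wave group}
We use the norm $\|(q_0,q_1)\|_\V^2=\int_\Omega(q_0^2+|\nabla q_0|^2+q_1^2)\,dx$, so that $\|\bq(t)\|_\V=\|Dq(t)\|_{L^2(\Omega)}$. Let $\mathscr R(t)$ be the group on $\V$ associated with the Dirichlet wave equation, and let
\[
\X=\{q\in C(I,H_0^1(\Omega))\cap C^1(I,L^2(\Omega)):\ \Box q\in L^2(Q)\}.
\]
A function $q$ belongs to $\X$ and satisfies $\Box q=F$ if and only if it is a mild solution, that is,
\[
\bq(t)=\mathscr R(t)\bq(0)+\int_0^t\mathscr R(t-s)(0,F(s))\,ds .
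\]
Let $q\in\X$, and let $\theta$ be a bounded continuous function on $I\times\Omega$ with bounded weak first derivatives. Then
\begin{equation}\label{energy}
\frac{d}{dt}\int_\Omega\theta|Dq|^2dx=\int_\Omega\Big(\partial_t\theta\,|Dq|^2-2\,\partial_tq\,\nabla\theta\cdot\nabla q+2\theta\,\partial_tq\,(q+\Box q)\Big)dx .
\end{equation}
This is checked for finite expansions in Dirichlet eigenfunctions, and its integrated form passes to the limit.

\subsection{Multivalued maps and unique continuation}
Let $j:\R\to\R$ be $M$-Lipschitz. Then $\partial j(s)=[-j^0(s;-1),j^0(s;1)]\subset[-M,M]$, the multimap $\partial j$ is upper semicontinuous, and $j'(s)\in\partial j(s)$ wherever the derivative exists \cite{Cl}. We use two further results.

\begin{theorem}[\cite{Gl}]\label{KFG}
Let $K$ be a nonempty compact convex subset of a Banach space. A multimap $K\multimap K$ with nonempty convex values and closed graph has a fixed point.
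\end{theorem}

\begin{theorem}[see \cite{KT}]\label{UC}
Let $\Sigma\subset\R^n$ be open and connected. Let $\mathbf a$ be a real, symmetric, Lipschitz, uniformly positive definite matrix field, and let $c_0\in L^\infty(\Sigma)$ and $\mathbf c\in L^\infty(\Sigma,\R^n)$. If $\phi\in H^1_{\rm loc}(\Sigma)$ is a weak solution of
\[
-\dv(\mathbf a\nabla\phi)-\dv(\mathbf c\,\phi)+c_0\phi=0
\]
and vanishes on a nonempty open subset of $\Sigma$, then $\phi=0$ in $\Sigma$.
\end{theorem}
The case $n=2$ of Theorem \ref{UC} follows from the case $n=3$ by adding a variable.

\subsection{Differential inclusion problem}
Consider the problem
\begin{equation}\label{DI}
\begin{cases}
\Box q+g(Dq)+b(t,x,Dq)+\partial j(t,x,\partial_tq)\ni u\quad\text{in }Q,\\
\bq(0)\in\bq_0+h(\bq).
\end{cases}
\end{equation}

\begin{definition}
A mild solution of \eqref{DI} is a function $q\in\X$ that satisfies the initial condition and for which $\xi:=u-\Box q-g(Dq)-b(\cdot,Dq)$ belongs to $\partial j(\cdot,\partial_tq)$ a.e. in $Q$.
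\end{definition}

Problems \eqref{HVI} and \eqref{DI} are equivalent. Indeed, the inequality in \eqref{HVI} reads $\langle\xi,v\rangle\le\int_Qj^0(\cdot,\partial_tq;v)$, and so it follows from the inclusion. Conversely, it gives $|\langle\xi,v\rangle|\le M\|v\|_{L^1(Q)}$, whence $\xi\in L^\infty(Q)$. Test functions of one sign then give $-j^0(\cdot,\partial_tq;-1)\le\xi\le j^0(\cdot,\partial_tq;1)$ a.e.

\section{Existence of Mild Solutions}\label{sec3}
We use smooth nonnegative radial mollifiers supported in the unit ball. For $0<\lambda\le1$, let $g_\lambda$ be the mollification of $g$ at scale $\lambda$. Let $\beta_\lambda(t,x,\cdot)$ be the derivative of the mollification of $j(t,x,\cdot)$ at scale $\lambda$. Then $g_\lambda$ is smooth, satisfies \textit{(G1)}, and $|g_\lambda-g|\le\ell\lambda$. Moreover $|\beta_\lambda|\le M$, and $\beta_\lambda(t,x,\cdot)$ is Lipschitz with constant $CM/\lambda$. For $F\in L^2(Q)$ consider
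\begin{equation}\label{reg}
\Box q+g_\lambda(Dq)+b(t,x,Dq)+\beta_\lambda(t,x,\partial_tq)=F,\qquad\bq(0)=\bq_0 .
\end{equation}
For $\lambda=0$ we read \eqref{reg} as an inclusion, with $g_0=g$ and $\beta_0=\partial j$. The next result is proved by the standard monotonicity argument. What matters later is that its constant does not depend on the data.

\begin{theorem}\label{wp}
Assume \textit{(G1)}, \textit{(G2)}, \textit{(F1)} and \textit{(F2)}. For all $\lambda\in[0,1]$, $\bq_0\in\V$ and $F\in L^2(Q)$, problem \eqref{reg} has a unique solution $q\in\X$. If $\hat q$ is the solution for $(\hat\lambda,\hat\bq_0,\hat F)$, then
\begin{equation}\label{stab}
\sup_{t\in I}\|\bq(t)-\hat\bq(t)\|_\V^2\le C_0\big(\|\bq_0-\hat\bq_0\|_\V^2+\|F-\hat F\|_{L^2(Q)}^2+\lambda+\hat\lambda\big),
\end{equation}
where $C_0$ depends only on $T$, $|\Omega|$, $\ell$, $M$ and $m$.
\end{theorem}

\begin{proof}
\textbf{STEP-I:} \emph{The estimate.} We omit $(t,x)$. Let $|\sigma|\le\lambda$, $|\hat\sigma|\le\hat\lambda$, $\xi\in\partial j(s-\sigma)$ and $\hat\xi\in\partial j(\hat s-\hat\sigma)$. By \textit{(F1)} and \textit{(F2)},
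\[
(\xi-\hat\xi)(s-\hat s)\ge-m\big(|s-\hat s|+\lambda+\hat\lambda\big)^2-2M(\lambda+\hat\lambda).
\]
The numbers $\beta_\lambda(s)$ and $\beta_{\hat\lambda}(\hat s)$ are averages of such $\xi$ and $\hat\xi$. Hence
\[
\big(\beta_\lambda(s)-\beta_{\hat\lambda}(\hat s)\big)(s-\hat s)\ge-2m|s-\hat s|^2-(4m+2M)(\lambda+\hat\lambda),
\]
where $\beta_0(s)$ stands for any element of $\partial j(s)$. Applying \eqref{energy} with $\theta=1$ to the difference of two solutions, we get
\[
\frac d{dt}\|\bq-\hat\bq\|_\V^2\le C\|\bq-\hat\bq\|_\V^2+\|F(t)-\hat F(t)\|_{L^2(\Omega)}^2+C(\lambda+\hat\lambda).
\]
Gronwall's lemma gives \eqref{stab}. Uniqueness for $\lambda=0$ follows.

\smallskip\noindent
\textbf{STEP-II:} \emph{Existence.} For $\lambda>0$ the nonlinearity is globally Lipschitz, and the contraction principle gives a unique solution $q_\lambda$. By \eqref{stab}, $\bq_\lambda$ converges in $C(I,\V)$ to some $\bq$ as $\lambda\to0$. Along a sequence, $\partial_tq_\lambda\to\partial_tq$ a.e., and $\xi_\lambda:=\beta_\lambda(\cdot,\partial_tq_\lambda)$ converges weakly in $L^2(Q)$ to some $\xi$. Upper semicontinuity of $\partial j$ and Fatou's lemma give, a.e.,
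\[
\min\partial j(\cdot,\partial_tq)\le\liminf\xi_\lambda\le\xi\le\limsup\xi_\lambda\le\max\partial j(\cdot,\partial_tq).
\]
Passing to the limit in \eqref{reg}, we find that $q$ is a solution for $\lambda=0$.
\end{proof}

\begin{corollary}\label{nonlocal}
If \textit{(H)} also holds, then \eqref{DI} has a mild solution for every $\bq_0\in\V$ and $u\in\cU$.
\end{corollary}

\begin{proof}
The closed convex hull $K_h$ of the range of $h$ is compact. For $z\in K_h$, let $q^z$ solve \eqref{reg} with $\lambda=0$, $F=u$ and initial state $\bq_0+z$. By \eqref{stab} and \textit{(H)}, Theorem \ref{KFG} applies to $z\mapsto h(\bq^z)$.
\end{proof}

\section{Approximate Controllability of the System}\label{sec4}

\begin{definition}
Problem \eqref{DI} is approximately controllable on $I$ if, for all $\bq_0,\tilde\bq\in\V$ and $\eps>0$, there are $u\in\cU$ and a mild solution $q$ with $\|\bq(T)-\tilde\bq\|_\V\le\eps$.
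\end{definition}

In Subsections \ref{ss1}--\ref{ss3} we work with the single-valued equation
\begin{equation}\label{smooth}
\Box q+g(Dq)+b(t,x,Dq)=F,\qquad\bq(0)=\bq_0,
\end{equation}
where \textit{(G1)} and \textit{(G2)} hold, $g\in C^1$ and $g(0)=0$. For each $\lambda>0$, problem \eqref{reg} takes this form once we move $g_\lambda(0)+\beta_\lambda$ into $b$ and enlarge $\ell$ and $M$. We write $S(\bq_0,F)=\bq(T)$ for the final state of \eqref{smooth}. By Theorem \ref{wp} with $j=0$, the map $S:\V\times L^2(Q)\to\V$ is globally Lipschitz.

\subsection{Rotating solutions}\label{ss1}
Let $A$ be an antisymmetric $n\times n$ matrix and let $c\in\R^n$. Put
\[
\bk(x)=A(x-c),\qquad\Phi_t(x)=c+e^{tA}(x-c).
\]
The maps $\Phi_t$ are rigid motions, they form the flow of $\bk$, and $\dv\bk=0$. Define
\[
PU=(\bk\cdot\nabla)^2U-\Delta U=-\dv\big((\mathrm{Id}-\bk\otimes\bk)\nabla U\big),\qquad
\Lambda U=(U,-\bk\cdot\nabla U,\nabla U).
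\]
If $W(t,x)=U(\Phi_{t_0-t}x)$, then $\partial_tW=-(\bk\cdot\nabla U)\circ\Phi_{t_0-t}$, $|\nabla W|=|\nabla U|\circ\Phi_{t_0-t}$ and $\Delta W=(\Delta U)\circ\Phi_{t_0-t}$. By \textit{(G1)},
\begin{equation}\label{rotate}
\Box W+g(DW)=\big(PU+g(\Lambda U)\big)\circ\Phi_{t_0-t},\qquad|DW|=|\Lambda U|\circ\Phi_{t_0-t}.
\end{equation}
The operator $P$ is elliptic where $|\bk|<1$.

\begin{lemma}\label{elliptic}
Let $B\subset\R^n$ be an open ball with $|\bk|<1$ on $\overline B$, and let $B_0\subset B$ be nonempty and open. Let $G\in C_c^\infty(B)$ and $\eps>0$. There exist an open set $\Sigma\subset B$ with $|\Sigma|\le\eps$ and a continuous map $[-1,1]\ni s\mapsto U_s\in H^2(\R^n)$, with $\supp U_s\subset B$, such that for all $s$
\begin{equation}\label{ell}
\|PU_s+g(\Lambda U_s)-sG\|_{L^2(B\setminus B_0)}\le\eps,\qquad\|\Lambda U_s\|_{L^2(B\setminus\Sigma)}\le\eps .
\end{equation}
\end{lemma}

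\begin{proof}
\textbf{STEP-I:} \emph{The set $\Sigma$.} Take the center of $B$ as origin and write $x=(x_1,x')$. Fix a smaller concentric ball $B_1$ that contains $\supp G$ and meets $B_0$. Fix $\zeta\in C_c^\infty(B)$ with $\zeta=1$ on $B_1$. Let $O\subset\R$ be open and dense, let $\eta>0$, and put
\[
\Sigma=\{x\in B_1:\ x_1\in O\ \text{ or }\ |x'|<\eta\}.
\]
Since $n\ge2$, we can take $|O|$ and $\eta$ so small that $|\Sigma|\le\eps$. The set $\Sigma$ is open and dense in $B_1$, so it meets $B_0$. It is connected, because it contains the diameter $\{x'=0\}$ of $B_1$ and the segment from each of its points $(x_1,x')$ to $(x_1,0)$. Finally,
\begin{equation}\label{lines}
\phi\in H^1(B),\quad\phi=0\text{ a.e. in }\Sigma\quad\Longrightarrow\quad\phi=0\text{ a.e. in }B_1 .
\end{equation}
Indeed, on almost every chord of $B_1$ parallel to the $x_1$-axis, $\phi$ has a continuous representative that vanishes on a dense set.

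\smallskip\noindent
\textbf{STEP-II:} \emph{The linear problem.} Let $\mathcal K=\{\kappa\in L^2(B,\R^{n+2}):|\kappa|\le\ell\text{ a.e.}\}$. With the weak topology, $\mathcal K$ is compact and metrizable. We claim that, for each $\kappa\in\mathcal K$, the function $G$ lies in the closure in $H^{-1}(B)$ of the linear space
\[
\{PV+\kappa\cdot\Lambda V+\alpha:\ V\in C_c^\infty(\Sigma),\ \alpha\in C_c^\infty(\Sigma\cap B_0)\}.
\]
Let $\phi\in H_0^1(B)$ annihilate this space, and write $\kappa=(\kappa_0,\kappa_1,\kappa')\in\R\times\R\times\R^n$. Then $\phi=0$ in $\Sigma\cap B_0$ and
\[
P\phi-\dv\big((\kappa'-\kappa_1\bk)\phi\big)+\kappa_0\phi=0\quad\text{in }\Sigma .
\]
By Theorem \ref{UC}, $\phi=0$ in $\Sigma$. By \eqref{lines}, $\phi=0$ in $B_1$, so $\int_BG\phi\,dx=0$. The claim follows from the Hahn--Banach theorem.

\smallskip\noindent
\textbf{STEP-III:} \emph{A continuous choice.} Let $\delta>0$. For fixed $V$ and $\alpha$ as above, the set
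\[
\{\kappa\in\mathcal K:\ \|PV+\kappa\cdot\Lambda V+\alpha-G\|_{H^{-1}(B)}<\delta\}
\]
is open in $\mathcal K$, because $L^2(B)$ embeds compactly in $H^{-1}(B)$. By STEP-II these sets cover $\mathcal K$. Choose a finite subcover, given by pairs $(V^i,\alpha^i)$, and a subordinate continuous partition of unity $(\vartheta_i)$. Put
\[
\mathsf V(\kappa)=\sum_i\vartheta_i(\kappa)V^i,\qquad\alpha(\kappa)=\sum_i\vartheta_i(\kappa)\alpha^i,\qquad
r(\kappa)=P\mathsf V(\kappa)+\kappa\cdot\Lambda\mathsf V(\kappa)+\alpha(\kappa)-G.
\]
By convexity of the norm, $\|r(\kappa)\|_{H^{-1}(B)}<\delta$ for every $\kappa\in\mathcal K$. Moreover, $r(\kappa)$ belongs to $L^2(B)$ and vanishes outside $B_1$.

\smallskip\noindent
\textbf{STEP-IV:} \emph{The nonlinear problem.} Let $X\subset C_c^\infty(\Sigma)$ be the finite-dimensional span of the $V^i$, and let $g'$ be the gradient of $g$. The map $V\mapsto g'(\Lambda V)$ sends $X$ into $\mathcal K$ and is continuous for the $L^2$ norm. Hence $V\mapsto\mathsf V(g'(\Lambda V))$ is a bounded continuous vector field on $X$. Peano's theorem gives a $C^1$ curve $[-1,1]\ni s\mapsto V_s\in X$ with
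\[
V_0=0,\qquad\frac{d}{ds}V_s=\mathsf V(\kappa_s),\qquad\text{where }\kappa_s=g'(\Lambda V_s).
\]
By the chain rule, $\frac d{ds}\big(PV_s+g(\Lambda V_s)\big)=G-\alpha(\kappa_s)+r(\kappa_s)$. Since $g(0)=0$, integration gives
\begin{equation}\label{integrated}
PV_s+g(\Lambda V_s)=sG-\alpha_s+r_s,\qquad\alpha_s=\int_0^s\alpha(\kappa_\sigma)\,d\sigma,\quad r_s=\int_0^sr(\kappa_\sigma)\,d\sigma .
\end{equation}
Here $\alpha_s$ vanishes outside $B_0$ and $r_s$ vanishes outside $B_1$. The map $s\mapsto r_s$ is continuous into $L^2(B)$, and $\|r_s\|_{H^{-1}(B)}\le\delta$.

\smallskip\noindent
\textbf{STEP-V:} \emph{Removal of the remainder.} Let $R_s\in H^1_0(B)$ solve $PR_s=r_s$. Then $\|R_s\|_{H^1(B)}\le C\delta$. Here and below, $C$ is independent of $\delta$ and $s$. Put $U_s=V_s-\zeta R_s$. By interior elliptic regularity, $s\mapsto U_s$ is continuous into $H^2(\R^n)$. Since $\zeta r_s=r_s$, \eqref{integrated} gives
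\[
PU_s+g(\Lambda U_s)-sG=-\alpha_s-[P,\zeta]R_s+\big(g(\Lambda U_s)-g(\Lambda V_s)\big).
\]
The commutator $[P,\zeta]$ is of first order and $g$ is Lipschitz, so the last two terms have $L^2$ norm at most $C\delta$. Outside $\Sigma$ we have $\Lambda U_s=-\Lambda(\zeta R_s)$, whose $L^2$ norm is also at most $C\delta$. A small enough $\delta$ gives \eqref{ell}.
\end{proof}

\subsection{Forces that can be replaced by controls}\label{ss2}

\begin{definition}
A linear subspace $X\subset L^2(Q)$ is \emph{replaceable} if it has the following property. For every compact metric space $Z$, all continuous maps $\bq_0:Z\to\V$, $F:Z\to L^2(Q)$ and $f:Z\to X$, and every $\eps>0$, there is a continuous map $u:Z\to\cU$ such that
\[
\big\|S\big(\bq_0(z),F(z)+f(z)\big)-S\big(\bq_0(z),F(z)+u(z)\big)\big\|_\V\le\eps\quad\text{for all }z\in Z .
\]
We denote by $\cE$ the set of all $f\in L^2(Q)$ for which $\R f$ is replaceable.
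\end{definition}

\begin{lemma}\label{linear}
The set $\cE$ is a closed linear subspace of $L^2(Q)$. It is replaceable and contains $\cU$.
\end{lemma}

\begin{proof}
The inclusion $\cU\subset\cE$ is clear. Let $X$ be the closed linear span of $\cE$. It suffices to show that $X$ is replaceable, since then $X\subset\cE$. Let $f:Z\to X$ be continuous. By a partition of unity on $Z$, it is a uniform limit of maps $\sum_{i=1}^Ns_i(z)f_i$ with $f_i\in\cE$ and $s_i:Z\to\R$ continuous. As $S$ is Lipschitz, we may assume that $f$ has this form. Replace the $N$ terms by controls one at a time, each with error $\eps/N$. At each step, the remaining terms and the controls already found are counted as part of $F$. The sum of the $N$ controls is the required $u$.
\end{proof}

Let $\cO$ be the union of all open subsets of $Q$ on which every $\phi\in\cE^\perp$ vanishes a.e. Then each $\phi\in\cE^\perp$ vanishes a.e. in $\cO$. Since $\cU\subset\cE=\cE^{\perp\perp}$, we have
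\begin{equation}\label{Oprop}
(0,T)\times\omega\subset\cO,\qquad\one_\cO f\in\cE\quad\text{for all }f\in L^2(Q).
\end{equation}
Thus $\cO$ acts as an enlarged control region. For a flow $\Phi$ as in Subsection \ref{ss1}, numbers $t_0$ and $\tau>0$, and a set $E\subset\R^n$, define the tube
\[
\cT(E)=\{(t,\Phi_{t-t_0}y):\ |t-t_0|\le\tau,\ y\in E\}.
\]

\begin{lemma}\label{tube}
Let $B$ be an open ball and let $B_0\subset B$ be nonempty and open. Assume that
\begin{itemize}
\item[(a)] $|\bk|<1$ on $\overline B$, and $\cT(\overline B)\subset Q$;
\item[(b)] both ends $\{t_0\pm\tau\}\times\Phi_{\pm\tau}(\overline B)$ lie in $\cO$;
\item[(c)] $\cT(B_0)\subset\cO$.
\end{itemize}
Then, for every $G\in C_c^\infty(B)$, the function $f(t,x)=\one_{\{|t-t_0|\le\tau\}}\,G(\Phi_{t_0-t}x)$ belongs to $\cE$.
\end{lemma}

\begin{proof}
Let $\bq_0:Z\to\V$, $F:Z\to L^2(Q)$ and $s:Z\to\R$ be continuous on a compact metric space $Z$. We must replace $s(z)f$ by a control. After rescaling $G$ we may assume that $|s|\le1$. Let $q_z$ solve \eqref{smooth} with initial state $\bq_0(z)$ and force $F(z)+s(z)f$. The family $\{Dq_z:z\in Z\}$ is compact in $L^2(Q)$. It stays fixed for the rest of the proof.

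\smallskip\noindent
\textbf{STEP-I:} \emph{The rotating correction.} By (b) and compactness, there is $\tau'\in(0,\tau)$ such that all points of $\cT(\overline B)$ with $|t-t_0|\ge\tau'$ lie in $\cO$. Fix $\chi\in C_c^\infty((t_0-\tau,t_0+\tau))$ with $0\le\chi\le1$ and $\chi=1$ for $|t-t_0|\le\tau'$. Given $\delta>0$, take $\Sigma$ and $U_s$ from Lemma \ref{elliptic} with $\eps=\delta$. Put
\[
W_z(t,x)=\chi(t)\,U_{-s(z)}(\Phi_{t_0-t}x).
\]
The function $W_z$ belongs to $\X$, has compact support in $Q$, and depends continuously on $z$ in $H^2(Q)$. Write
\[
\Box W_z+g(DW_z)+s(z)f=v_z+e_z,
\]
where $v_z$ vanishes outside $\cO$ and $e_z$ vanishes in $\cO$. By \eqref{Oprop}, $z\mapsto v_z$ is a continuous map into $\cE$. Since $g(0)=0$, the left side vanishes outside $\cT(\overline B)$. By (c) and the choice of $\tau'$, the function $e_z$ can therefore be nonzero only at points of $\cT(\overline B\setminus B_0)$ with $|t-t_0|<\tau'$. There $\chi=1$, so \eqref{rotate} and \eqref{ell} give
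\begin{equation}\label{ez}
\|e_z\|_{L^2(Q)}\le\sqrt T\,\delta .
\end{equation}
In the same way,
\begin{equation}\label{Wz}
|\cT(\Sigma)|\le T\delta,\qquad\|DW_z\|_{L^2(Q\setminus\cT(\Sigma))}\le\big(1+\|\chi'\|_\infty\big)\sqrt T\,\delta .
\end{equation}

\smallskip\noindent
\textbf{STEP-II:} \emph{Superposition.} The function $p_z=q_z+W_z$ has the same Cauchy data as $q_z$ at $t=0$ and at $t=T$. It satisfies
\[
\Box p_z+g(Dp_z)+b(\cdot,Dp_z)=F(z)+v_z+e_z+n_z,
\]
where
\[
n_z=g(Dq_z+DW_z)-g(Dq_z)-g(DW_z)+b(\cdot,Dq_z+DW_z)-b(\cdot,Dq_z).
\]
From \textit{(G1)}, \textit{(G2)} and $g(0)=0$ we obtain the two pointwise bounds
\[
|n_z|\le2\ell|Dq_z|+2M,\qquad|n_z|\le3\ell|DW_z|.
\]
Using the first on $\cT(\Sigma)$ and the second elsewhere, we get
\[
\|n_z\|_{L^2(Q)}\le\big\|2\ell|Dq_z|+2M\big\|_{L^2(\cT(\Sigma))}+3\ell\|DW_z\|_{L^2(Q\setminus\cT(\Sigma))}.
\]
The functions $|Dq_z|^2$ are uniformly integrable and do not depend on $\delta$. By \eqref{Wz}, $\sup_z\|n_z\|_{L^2(Q)}\to0$ as $\delta\to0$.

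\smallskip\noindent
\textbf{STEP-III:} \emph{Conclusion.} By uniqueness for \eqref{smooth},
\[
S\big(\bq_0(z),F(z)+s(z)f\big)=S\big(\bq_0(z),F(z)+v_z+e_z+n_z\big).
\]
Let $\eps>0$. Since $S$ is globally Lipschitz, \eqref{ez} and STEP-II allow us to fix $\delta$ so that the right side is within $\eps/2$ of $S(\bq_0(z),F(z)+v_z)$ for all $z$. By Lemma \ref{linear}, $v_z$ can be replaced by a continuous family of controls with error $\eps/2$.
\end{proof}

\subsection{Propagation of the control region}\label{ss3}

\begin{lemma}\label{local}
Let $p_0\in Q$, and let $\psi$ be a $C^2$ function near $p_0$ with $\psi(p_0)=0$ and $|\partial_t\psi(p_0)|<|\nabla\psi(p_0)|$. If all points near $p_0$ at which $\psi<0$ belong to $\cO$, then $p_0\in\cO$.
\end{lemma}

\begin{proof}
Take $p_0$ as the origin of $\R^{1+n}$. Multiply $\psi$ by a positive constant and choose orthonormal space coordinates so that $\nabla\psi(0)=e_1$. Then $\partial_t\psi(0)=-\nu$ with $|\nu|<1$. By Taylor's formula there are $K>0$ and an open ball $N\subset Q$ about the origin such that
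\[
N^-:=\{(t,x)\in N:\ \Psi(t,x)<0\}\subset\cO,\qquad\text{where }\Psi(t,x)=x_1-\nu t+K(t^2+|x|^2).
\]
We identify $\R^n$ with $\C\times\R^{n-2}$, the complex coordinate being $x_1+ix_2$. The second factor is absent if $n=2$.

\smallskip\noindent
\textbf{STEP-I:} \emph{A family of tubes.} Choose $\mu>0$ with $\nu^2+\mu^2<1$. Put $v=\nu+i\mu$, $\sigma=4K/\mu$ and $c_0=iv/\sigma$. For $c\in\C$ consider the flow
\[
\Phi^c_t(w,y'')=\big(c+e^{i\sigma t}(w-c),\,y''\big),\qquad\text{with }\bk^c(w,y'')=\big(i\sigma(w-c),0\big).
\]
For $c=c_0$, the orbit of the origin is $\gamma(t)=c_0(1-e^{i\sigma t})$. It has constant speed $|v|<1$, with $\gamma'(0)=v$ and $\operatorname{Re}\gamma''(0)=-\sigma\mu=-4K$. Hence
\[
\Psi(t,\gamma(t))=-K(1-|v|^2)\,t^2+O(|t|^3).
\]
Fix $\tau\in(0,\pi/\sigma)$ so small that, for $0<|t|\le\tau$,
\[
(t,\gamma(t))\in N^-\qquad\text{and}\qquad\cos\sigma t-2K|t|\ge\tfrac12 .
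\]
Let $\cT^c$ denote the tubes of $\Phi^c$ with $t_0=0$ and this $\tau$. Fix a ball $B=B(0,\rho)\subset\R^n$ so small that $|\bk^{c_0}|<1$ on $\overline B$, that $\cT^{c_0}(\overline B)\subset N$, and that both ends of this tube lie in $N^-$.

Next, let $0<a<\min\{\rho/4,1/(2K)\}$. The orbit of $-ae_1$ is $\gamma(t)-ae^{i\sigma t}$. Since $|\gamma(t)|\le|t|$, we have for $|t|\le\tau$
\[
\Psi\big(t,\gamma(t)-ae^{i\sigma t}\big)\le\Psi(t,\gamma(t))-a\big(\cos\sigma t-2K|t|-Ka\big)<0 .
\]
So there is a ball $B_0=B(-ae_1,\rho_0)$, with $\rho_0<\rho/4$, such that $\cT^{c_0}(\overline{B_0})\subset N^-$.

By compactness, all these properties of $B$ and $B_0$ persist for $c$ in an open disc $\mathbb D$ about $c_0$. Thus Lemma \ref{tube} applies to $\Phi^c$, $B$ and $B_0$ for every $c\in\mathbb D$.

\smallskip\noindent
\textbf{STEP-II:} \emph{Moments along the arcs.} Let $\phi\in\cE^\perp$. For $k\in\mathbb Z$, $c\in\mathbb D$ and $y=(w,y'')\in B$, define
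\[
\Theta_k(c,y)=\int_{-\tau}^{\tau}e^{-ik\sigma t}\,\phi(t,\Phi^c_ty)\,dt .
\]
Each $\Phi_t^c$ preserves Lebesgue measure, so this formula defines a bounded map from $L^2(Q)$ to $L^2(\mathbb D\times B)$. By Lemma \ref{tube}, $\int_BG(y)\Theta_0(c,y)\,dy=0$ for all $G\in C_c^\infty(B)$ and $c\in\mathbb D$. Moreover, $\phi$ vanishes a.e. on $\cT^c(B_0)$. Therefore
\begin{equation}\label{start}
\Theta_0=0\ \text{ in }\mathbb D\times B,\qquad\Theta_k=0\ \text{ in }\mathbb D\times B_0\ \text{ for all }k .
\end{equation}
Let $\partial_c$ and $\partial_w$ be the holomorphic Wirtinger derivatives. We claim that
\begin{equation}\label{rec}
\partial_w\Theta_{k+1}=(\partial_c+\partial_w)\Theta_k\quad\text{in the sense of distributions on }\mathbb D\times B .
\end{equation}
The function $c+e^{i\sigma t}(w-c)$ is holomorphic in $(c,w)$. Its derivative under $\partial_w$ is $e^{i\sigma t}$, and its derivative under $\partial_c+\partial_w$ is $1$. Hence, for any smooth function $\phi$, both sides of \eqref{rec} equal
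\[
\frac12\int_{-\tau}^\tau e^{-ik\sigma t}\,\big(\partial_{x_1}\phi-i\partial_{x_2}\phi\big)(t,\Phi_t^cy)\,dt .
\]
By density, \eqref{rec} holds for every $\phi\in L^2(Q)$.

\smallskip\noindent
\textbf{STEP-III:} \emph{All moments vanish.} Let $B'=\{|w|<\rho/2\}\times\{|y''|<\rho_0/2\}\subset B$. We show by induction that $\Theta_k=0$ in $\mathbb D\times B'$ for all $k\ge0$. The case $k=0$ is contained in \eqref{start}. If the assertion holds for $k$, then $\partial_w\Theta_{k+1}=0$ in $\mathbb D\times B'$ by \eqref{rec}. Integrate $\Theta_{k+1}$ against a test function of $(c,y'')\in\mathbb D\times\{|y''|<\rho_0/2\}$. By Weyl's lemma, the result is an antiholomorphic function of $w$ in the disc $|w|<\rho/2$. By \eqref{start}, it vanishes for $|w+a|<\rho_0/2$. So it vanishes identically, and the induction is complete.

Since $\phi$ is real, $\Theta_{-k}=\overline{\Theta_k}$ also vanishes in $\mathbb D\times B'$. The functions $e^{ik\sigma t}$, $k\in\mathbb Z$, are complete in $L^2(-\tau,\tau)$, because $\sigma\tau<\pi$. Hence, for almost every $c\in\mathbb D$, we have $\phi=0$ a.e. in $\cT^c(B')$. As $(t,x)\to0$, the point $\Phi^c_{-t}x$ tends to $0$ uniformly in $c\in\mathbb D$. So all the tubes $\cT^c(B')$ contain one neighborhood of the origin, which does not depend on $\phi$. This proves that $p_0\in\cO$.
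\end{proof}

The passage to a global statement is the classical sweeping argument of John \cite{Jo}.

\begin{lemma}\label{global}
We have $\{(t,x)\in Q:\ d(x)<t<T-d(x)\}\subset\cO$.
\end{lemma}

\begin{proof}
Suppose that $(t_1,t_2)\times\{x_0\}\subset\cO$, that $\overline{B(x_0,\rho)}\subset\Omega$, and that $|x_*-x_0|=\rho>0$. We claim that
\begin{equation}\label{step}
(t_1+\rho,t_2-\rho)\times\{x_*\}\subset\cO .
\end{equation}
Let $t_*\in(t_1+\rho,t_2-\rho)$. Choose $\varrho\in C_c^\infty((t_1,t_2))$ with $0\le\varrho\le\rho$, $\varrho(t_*)=\rho$ and $|\varrho'|<1$. The set
\[
E=\{(t,x):\ t\in\supp\varrho,\ |x-x_0|\le\varrho(t)\}
\]
is a compact subset of $Q$ and contains $(t_*,x_*)$. Suppose that the compact set $E\setminus\cO$ is not empty. On it we have $\varrho(t)\ge|x-x_0|>0$. Hence $|x-x_0|/\varrho(t)$ attains its minimum $\eta\in(0,1]$ over $E\setminus\cO$ at some point $p_0$. The function $\psi=|x-x_0|-\eta\varrho(t)$ is smooth near $p_0$, vanishes at $p_0$, and satisfies $|\partial_t\psi|<1=|\nabla\psi|$ there. A point with $\psi<0$ lies in $E$, and hence in $\cO$ by the minimality of $\eta$. Lemma \ref{local} gives $p_0\in\cO$, a contradiction. This proves \eqref{step}.

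Now join a point of $\omega$ to $x\in\Omega$ by a polygonal path in $\Omega$ of length $L$. Divide the path into segments shorter than its distance to $\partial\Omega$. Starting from \eqref{Oprop} and applying \eqref{step} to each segment, we obtain $(L,T-L)\times\{x\}\subset\cO$. Finally, let $L$ tend to $d(x)$.
\end{proof}

\subsection{The main results}
We now return to the multivalued problem.

\begin{theorem}\label{uniform}
Assume \textit{(G1)}, \textit{(G2)}, \textit{(F1)} and \textit{(F2)}, and let $T>T_*$. For every compact set $Z\subset\V\times\V$ and every $\eps>0$, there is a continuous map $u:Z\to\cU$ with the following property. For each $(\bq_0,\tilde\bq)\in Z$, the solution of \eqref{DI} with $h\equiv\{0\}$ and control $u(\bq_0,\tilde\bq)$ satisfies $\|\bq(T)-\tilde\bq\|_\V\le\eps$.
\end{theorem}

\begin{proof}
Fix $\lambda\in(0,1]$ with $C_0\lambda\le\eps^2/4$. By \eqref{stab}, the final states of the inclusion and of \eqref{reg} differ by at most $\eps/2$, whatever the initial state and the control. It therefore suffices to treat \eqref{smooth}, with error $\eps/2$.

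Equation \eqref{smooth} is well posed in both directions of time. For $z=(\bq_0,\tilde\bq)\in Z$, let $q^-$ and $q^+$ be its solutions with $F=0$, $\bq^-(0)=\bq_0$ and $\bq^+(T)=\tilde\bq$. Since $T>T_*$, there is a smooth function $\chi(t)$ that equals $1$ near $[0,T_*/2]$ and $0$ near $[T-T_*/2,T]$. Put
\[
q=\chi q^-+(1-\chi)q^+,\qquad f(z)=\Box q+g(Dq)+b(\cdot,Dq).
\]
Then $f:Z\to L^2(Q)$ is continuous and $S(\bq_0,f(z))=\tilde\bq$. Moreover, $f(z)$ vanishes outside the slab $(T_*/2,T-T_*/2)\times\Omega$. This slab lies in $\cO$ by Lemma \ref{global}, so $f(z)\in\cE$ by \eqref{Oprop}. Lemma \ref{linear} gives a continuous map $u:Z\to\cU$ with $\|S(\bq_0,u(z))-\tilde\bq\|_\V\le\eps/2$.
\end{proof}

\begin{theorem}\label{main}
Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain, and let $\omega\subset\Omega$ be nonempty and open. Assume \textit{(G1)}, \textit{(G2)}, \textit{(F1)}, \textit{(F2)} and \textit{(H)}, and let $T>T_*$. Let $\Pi$ be the orthogonal projection of $\V$ onto a finite-dimensional subspace. Then, for all $\bq_0,\tilde\bq\in\V$ and $\eps>0$, there are $u\in\cU$ and a mild solution $q$ of \eqref{DI} such that
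\[
\|\bq(T)-\tilde\bq\|_\V\le\eps\qquad\text{and}\qquad\Pi\bq(T)=\Pi\tilde\bq .
\]
In particular, the hemivariational inequality \eqref{HVI} is approximately controllable on $I$.
\end{theorem}

\begin{proof}
Let $K_h$ be the closed convex hull of the range of $h$, and let $K_\Pi=\{e\in\Pi\V:\|e\|_\V\le\eps/2\}$. Both sets are compact and convex. Apply Theorem \ref{uniform} to $Z=(\bq_0+K_h)\times(\tilde\bq+K_\Pi)$ with error $\eps/2$. For $(z,e)\in K_h\times K_\Pi$, let $q^{z,e}$ solve the Cauchy problem with initial state $\bq_0+z$ and control $u(\bq_0+z,\tilde\bq+e)$. Then
\begin{equation}\label{close}
\|\tilde\bq+e-\bq^{z,e}(T)\|_\V\le\eps/2 .
\end{equation}
By \eqref{stab}, the map $(z,e)\mapsto\bq^{z,e}$ is continuous into $C(I,\V)$. The multimap
\[
\Upsilon(z,e)=h(\bq^{z,e})\times\big\{\Pi\big(\tilde\bq+e-\bq^{z,e}(T)\big)\big\}
\]
therefore has closed graph and nonempty convex values. It maps $K_h\times K_\Pi$ into itself by \eqref{close}. Theorem \ref{KFG} gives a fixed point $(z,e)$. Its first component says that $q^{z,e}$ solves \eqref{DI}. Its second component says that $\Pi\bq^{z,e}(T)=\Pi\tilde\bq$. Finally, \eqref{close} and $\|e\|_\V\le\eps/2$ give the required estimate.
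\end{proof}

The time cannot be shortened for any of the nonlinearities considered.

\begin{theorem}\label{sharp}
Assume \textit{(G1)}, \textit{(G2)}, \textit{(F1)}, \textit{(F2)} and \textit{(H)}, and let $T<T_*$. There is $\bq_0\in\V$ such that $\|\bq(T)\|_\V\ge1$ for every $u\in\cU$ and every mild solution of \eqref{DI}. Thus \eqref{DI} is not approximately controllable on $I$.
\end{theorem}

\begin{proof}
The function $d$ is locally Lipschitz in $\Omega$, vanishes on $\omega$, and satisfies $|\nabla d|\le1$ a.e. Put $\theta(t,x)=\min\{1,(d(x)-t)^+\}$. Then $\theta=0$ on $I\times\omega$ and $\partial_t\theta+|\nabla\theta|\le0$ a.e. Since $T<T_*$, the continuous function $\theta_*=\theta(T/2,\cdot)$ is not identically zero.

Suppose that $p\in\X$ satisfies
\begin{equation}\label{ineq}
|\Box p|\le\ell|Dp|+2M+|g(0)|\quad\text{a.e. outside }I\times\omega .
\end{equation}
Apply \eqref{energy} and Gronwall's lemma on $[0,T/2]$, first to $p$ and then to $p(T-\cdot)$. This gives
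\begin{equation}\label{both}
\int_\Omega\theta_*|Dp(T/2)|^2dx\le C\Big(1+\min\big\{\|Dp(0)\|_{L^2(\Omega)}^2,\ \|Dp(T)\|_{L^2(\Omega)}^2\big\}\Big),
\end{equation}
with $C$ independent of $p$.

For $R>0$, let $w\in\X$ solve $\Box w+g(Dw)=0$ with $w(T/2)=0$ and $\partial_tw(T/2)\equiv R$. Take $\bq_0=(w(0),\partial_tw(0))$. If $q$ solves \eqref{DI} for some control, then both $q$ and $q-w$ satisfy \eqref{ineq}. The initial state of $q-w$ lies in the range of $h$, which is bounded. By \eqref{both},
\[
R^2\int_\Omega\theta_*\,dx\le2\int_\Omega\theta_*\big(|Dq|^2+|D(q-w)|^2\big)(T/2)\,dx\le C'\big(1+\|\bq(T)\|_\V^2\big),
\]
where $C'$ is independent of $R$, $u$ and $q$. It remains to take $R$ large.
\end{proof}

\begin{remark}\label{unbounded}
Some unbounded friction laws are also covered. Let $j_0:\R\to\R$ be locally Lipschitz and satisfy \textit{(F2)}. Suppose that $|\xi_1-\xi_2|\le C(1+|s_1-s_2|)$ whenever $\xi_i\in\partial j_0(s_i)$. If $j_1$ is the mollification of $j_0$ at scale one, then $j_1'$ is globally Lipschitz, and $j_0-j_1$ satisfies \textit{(F1)} and \textit{(F2)}. Since $\partial j_0=j_1'+\partial(j_0-j_1)$, it suffices to include $j_1'(\partial_tq)$ in $g$.
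\end{remark}

\section{Applications}\label{sec5}

\begin{ex}[The semilinear wave equation]
Take $b=j=0$, $h\equiv\{0\}$ and $g(r,s,p)=f(r)$, where $f:\R\to\R$ is globally Lipschitz. Theorems \ref{main} and \ref{sharp} show that \eqref{basic} is approximately controllable in $H^1_0(\Omega)\times L^2(\Omega)$ for $T>T_*$ and not for $T<T_*$. No sign condition is needed, and $f(r)/r$ need not have a limit at infinity. Examples are the one-sided restoring force $f(r)=kr^+$, $k>0$, and $f(r)=r\sin\log(1+r^2)$. The same conclusion holds if $f(q)$ is replaced by $f(\partial_tq)$ or by $f(|\nabla q|)$.
\end{ex}

\begin{ex}[A membrane with nonmonotone dry friction]\label{membrane}
Let $\Omega$ be the unit disc in $\R^2$ and let $\omega=B(0,\rho)$ with $0<\rho<1$. A ray whose distance from the center exceeds $\rho$ keeps this distance after each reflection. So the geometric control condition fails in every time, while $T_*=2(1-\rho)$. Consider
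\[
\partial_t^2q-\Delta q+kq^++\partial j(t,x,\partial_tq)\ni\one_\omega u,\qquad
j(t,x,s)=N(t,x)\int_0^{|s|}\big(\mu_d+(\mu_s-\mu_d)e^{-\sigma}\big)\,d\sigma .
\]
Here $0\le N\in L^\infty(Q)$ is the normal load, and $\mu_s\ge\mu_d\ge0$ are the static and dynamic friction coefficients. With $\operatorname{Sgn}0=[-1,1]$, we have
\[
\partial j(t,x,s)=N(t,x)\Big(\mu_s\operatorname{Sgn}s-(\mu_s-\mu_d)\big(1-e^{-|s|}\big)\operatorname{sgn}s\Big).
\]
This is the sum of a monotone graph and a Lipschitz function. Hence \textit{(F1)} and \textit{(F2)} hold with $M=\mu_s\|N\|_\infty$ and $m=(\mu_s-\mu_d)\|N\|_\infty$. The membrane is therefore approximately controllable for $T>2(1-\rho)$ and not for $T<2(1-\rho)$, however strong the friction. Coulomb friction is the case $\mu_s=\mu_d$.
\end{ex}

\begin{ex}[A nonlocal initial condition]
In Example \ref{membrane}, replace $j$ by $j(t,s)=\delta(t)(|s|+\sin s)$ with $0\le\delta\in L^\infty(0,T)$. A superpotential of this form is applied to the state of a heat equation in \cite{JAM}; here it acts on the velocity. It satisfies \textit{(F1)} and \textit{(F2)} with $M=2\|\delta\|_\infty$ and $m=\|\delta\|_\infty$. For $\mathbf e_1,\dots,\mathbf e_J\in\V$, put
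\[
h(\bq)=\Big\{\sum_{i=1}^Ja_i\mathbf e_i:\ \Big|a_i-\arctan\int_0^T(\bq(t),\mathbf e_i)_\V\,dt\Big|\le1\ \text{ for all }i\Big\}.
\]
This multimap has convex values and closed graph, and its range is a bounded subset of a finite-dimensional space. So \textit{(H)} holds, and Theorem \ref{main} applies for $T>2(1-\rho)$.
\end{ex}

\section{Conclusion and Future Work}\label{sec6}
On bounded Euclidean domains of dimension $n\ge2$, the wave equation remains approximately controllable from any open set, with the same threshold time, under the Lipschitz and frictional perturbations described by \textit{(G1)}, \textit{(G2)}, \textit{(F1)} and \textit{(F2)}. The only unique continuation theorem used is an elliptic one.

The proof needs the unbounded part of the nonlinearity, and the wave operator itself, to commute with time translations and rigid motions. It therefore does not cover variable metrics or terms such as $a(t,x)q$. It also uses the global Lipschitz bound, so superlinear terms such as $q^3$ are excluded. We have not treated the critical time $T=T_*$, and we have no estimate of the cost of the controls. Finally, it would be interesting to include the memory kernels of \cite{JAM}. The difficulty there is that a rotating profile continues to act through the memory after it has been switched off.

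\end{document}
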